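# Network topology and the existence of Pareto-improving toll and subsidy schemes

Claude

*Autonomous unpublished manuscript*

This paper studies on which networks anonymous link tolls and subsidies can be system-optimal, Pareto-improving and revenue-neutral at once, whatever the demands and link travel time functions. Demand is fixed, travelers are identical, and generalized link costs may be negative provided that no cycle has negative cost. The guarantee was known for one origin or one destination. For two-way networks in which every origin is paired with every destination, we prove that it holds exactly when two configurations, the bypass and the ring, are absent. If either is present, there are demands and quartic travel time functions for which the equilibrium is inefficient, yet every Pareto-improving scheme that saves any time needs an outside subsidy of at least about half the total travel cost. For acyclic networks with arbitrary origin-destination pairs, the guarantee is equivalent to a rank condition that can be tested in polynomial time, and a refined transportation problem gives the exact worst-case subsidy. Deciding the guarantee is coNP-complete for two-way networks with arbitrary pairs, and for directed networks with three terminals.

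Keywords: *toll and subsidy; Pareto-improving; revenue-neutral; system-optimal; network topology; forbidden subnetworks.*

## 1. Introduction

Marginal-cost tolls lead selfish travelers to the flow of least total travel time (Pigou, 1920; Beckmann et al., 1956). They often leave those travelers worse off, and a large literature has looked for pricing schemes without losers. Lawphongpanich and Yin (2010) studied nonnegative Pareto-improving tolls, which need not exist. Guo and Yang (2010) showed that refunds tailored to each origin-destination (OD) pair and user class can compensate everyone on any network, and Jalota et al. (2021) added distributional guarantees. Such refunds require the operator to know where each trip starts and ends.

A toll and subsidy scheme (TSS) avoids this requirement by posting one positive or negative rate on each link. Hearn and Ramana (1998) described the rates that support the system optimum and noted that their revenue can be zero. Liu et al. (2009) and Nie and Liu (2010) studied Pareto-improving schemes on two-mode networks, and Xiao et al. (2019) carried signed link rates over to tradable credits.

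The closest work is Xiao and Zhang (2014). They asked whether a TSS can be system-optimal, Pareto-improving and revenue-neutral together, and whether this depends on the network topology. They proved existence for one origin or one destination. For several origins they gave a linear program for each set of demands and travel time functions. To our knowledge, the topological question has remained open.

We call a network with its OD pairs *universal* if such a scheme exists for all demands and travel time functions. With fixed demand, identical travelers and no negative cycles, we obtain three answers.

First, a two-way network in which every origin is paired with every destination is universal exactly when it contains no bypass and no ring (Theorem 2). The failure is severe. On every other such network there is an inefficient equilibrium from which any Pareto-improving time saving requires an outside subsidy of at least about half the total travel cost. In particular, on a 2-connected network of this kind, the theorem of Xiao and Zhang extends to just one further case: travel in both directions between two nodes.

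Second, an acyclic network with arbitrary OD pairs is universal exactly when a rank condition holds (Theorem 3). The condition is homological, and it leads to an exact formula for the worst-case subsidy (Theorem 4).

Third, neither characterization has an efficient extension to all networks unless P = NP (Theorem 5).

The constructions use two operations from Xiao and Zhang (2014): scaling generalized costs and adding node potentials. Potentials also serve to adjust tolls on acyclic networks in Colini-Baldeschi et al. (2018). Our forbidden configurations are in the spirit of Milchtaich (2006), who characterized the two-terminal networks free of Braess's paradox. Exchanging the tails of intersecting shortest paths is a standard argument; see Chen et al. (2026) for a recent use. Bodwin (2019) connected surfaces with a different question, namely which path systems can be unique shortest paths.

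Section 2 gives definitions, and Section 3 gives a criterion valid on all networks. Sections 4 and 5 treat two-way and acyclic networks, with examples. Section 6 treats complexity.

## 2. Definitions

Let $G=(N,A)$ be a directed network, with parallel links allowed. Let $W$ be a nonempty set of OD pairs $w=(o,z)$ with $o\ne z$. Origins and destinations are called *terminals*. A *route* is a simple directed path joining an OD pair, and every pair has one.

An *instance* consists of a nonzero demand vector $d\ge0$ and link travel time functions $t_e(x_e)$ that are positive, differentiable, convex and strictly increasing. A *BPR function of power* $\beta\ge1$ has the form $t_e^0+\gamma_ex_e^\beta$ with $t_e^0,\gamma_e>0$. The total travel time is $C(x)=\sum_ex_et_e(x_e)$, and the marginal cost of a link is $m_e=t_e+x_et_e'$.

A TSS is a vector $\rho\in\mathbb R^A$. The value of time is 1. The TSS induces a unique equilibrium link flow $x$ and generalized costs $c=t(x)+\rho$. As in the single-origin model of Xiao and Zhang, we admit $\rho$ when $c$ belongs to

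$$\Theta=\{c\in\mathbb R^A:\text{no directed cycle has negative cost}\}.$$

Two opposite links count as a cycle. For $c\in\Theta$, let $\delta_c(i,j)$ be the shortest distance from $i$ to $j$, and let $\mu(c)$ be the vector of OD distances.

At equilibrium $c^Tx=d^T\mu(c)$. Hence every assignment of $d$ to routes with link flow $x$ uses only $c$-shortest routes, and the revenue is

$$\rho^Tx=d^T\mu(c)-C(x).\tag{1}$$

Bars refer to the no-toll equilibrium (NTE) and tildes to the system optimum (SO). Thus $\bar C=d^T\bar\mu\ge\tilde C$. A TSS is *Pareto-improving* (PI) if $\mu_w(c)\le\bar\mu_w$ whenever $d_w>0$. It is *ideal* if it is SO and PI and has zero revenue. The pair $(G,W)$ is *universal* if every instance has an ideal TSS.

For node potentials $\pi$, let $\nabla\pi$ assign the cost $\pi_j-\pi_i$ to each link from $i$ to $j$. Adding $\nabla\pi$ changes neither cycle costs nor shortest routes. It is standard that every $c\in\Theta$ can be made nonnegative in this way.

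## 3. A criterion for general networks

For a positive link vector $b$, define

$$F(b)=\{c\in\Theta:\text{every }b\text{-shortest route is }c\text{-shortest}\},\qquad U(b)=\mu(F(b)).$$

The set $F(b)$ is a polyhedral cone on which $\mu$ is linear. Therefore $U(b)$ is a closed convex cone.

**Lemma 1.** *Let $\tilde m$ be the marginal cost vector at the SO of an instance. For $c\in F(\tilde m)$, the TSS $c-t(\tilde x)$ is SO and has OD costs $\mu(c)$. If $\mu(c)=\bar\mu$, then $\alpha c-t(\tilde x)$ is ideal for $\alpha=\tilde C/\bar C$.*

Proof. The flow $\tilde x$ is carried by $\tilde m$-shortest routes. These are shortest for $c$ and for $\alpha c$, so $\tilde x$ is the equilibrium under both schemes. The second has OD costs $\alpha\bar\mu\le\bar\mu$, and its revenue is zero by Eq. (1). □

The next lemma builds instances in which a very small time saving forces a prescribed set of routes to be used.

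**Lemma 2.** *Let $d>0$, and let $a,b$ be positive link vectors with $a_e<b_e<(\beta+1)a_e$ for all $e$. Let $\bar x$ be the link flow of an assignment of $d$ to routes that are shortest for both $a$ and $b$. For every small $\varepsilon>0$ there is an instance with demand $d$ and BPR functions of power $\beta$ such that:*

*i) the NTE flow is $\bar x$, $\bar\mu=\mu(a)$, and $t_e(\bar x_e)=a_e$ on every link of a $b$-shortest route;*

*ii) the generalized costs of every SO TSS lie in $F(b)$;*

*iii) $\tilde C\to\bar C$ as $\varepsilon\to0$.*

*If $\mu(a)\notin U(b)$, these instances have no ideal TSS once $\varepsilon$ is small enough.*

Proof. Spread each demand evenly over its $b$-shortest routes, and let $y$ be the resulting link flow. Put $x^\varepsilon=(1-\varepsilon)\bar x+\varepsilon y$. If $y_e=0$, then $\bar x_e=0$, and we set $t_e(x)=b_e+x^\beta$. Otherwise set

$$t_e(x)=a_e+\gamma_e(x^\beta-\bar x_e^\beta),\qquad \gamma_e=\frac{b_e-a_e}{(\beta+1)(x_e^\varepsilon)^\beta-\bar x_e^\beta}.\tag{2}$$

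For small $\varepsilon$ we have $\gamma_e>0$. The free-flow time is $a_e$ if $\bar x_e=0$, and tends to $a_e-(b_e-a_e)/\beta>0$ otherwise. So these are BPR functions.

We have $t(\bar x)\ge a$, with equality wherever $y_e>0$. This gives i). The marginal cost vector at $x^\varepsilon$ is $b$, so $\tilde x=x^\varepsilon$. This flow has a route decomposition that uses every $b$-shortest route, which gives ii). If $\bar x_e>0$, then $\gamma_e$ converges and $t_e(x_e^\varepsilon)\to a_e$. If $\bar x_e=0$, the link contributes at most $\varepsilon y_eb_e$ to $\tilde C$. This gives iii).

Suppose that ideal schemes with costs $c^\varepsilon$ exist along a sequence $\varepsilon\to0$. Then $\mu(c^\varepsilon)\in U(b)$ and $\mu(c^\varepsilon)\le\mu(a)$, and Eq. (1) gives

$$d^T\big(\mu(a)-\mu(c^\varepsilon)\big)=\bar C-\tilde C\to0.$$

Since $d>0$ and $U(b)$ is closed, $\mu(a)\in U(b)$. □

We can now remove demands and congestion from the problem.

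**Theorem 1.** *For any $(G,W)$ the following are equivalent:*

*i) $(G,W)$ is universal;*

*ii) every instance with unit demands and BPR functions, of any common power, has an ideal TSS;*

*iii) $\mu(a)\in U(b)$ for all positive link vectors $a$ and $b$;*

*iv) every instance has an ideal TSS that multiplies all OD costs by $\tilde C/\bar C$.*

Proof. Lemma 1, with $a=t(\bar x)$ and $b=\tilde m$, shows that iii) implies iv). Clearly iv) implies i), and i) implies ii).

Assume ii). Call two positive vectors *compatible* if each OD pair has a route that is shortest for both. Scaling $b$ does not change $U(b)$. By scaling $b$ up and then taking $\beta$ large, Lemma 2 gives

$$\mu(a)\in U(b)\quad\text{whenever }a\text{ and }b\text{ are compatible}.\tag{3}$$

Fix $b>0$. For $b'$ close to $b$, every $b'$-shortest route is $b$-shortest, so $U(b)\subseteq U(b')$.

Conversely, let $c\in F(b')$ and choose $\pi$ with $c+\nabla\pi\ge0$. For $\eta>0$, the vector $c+\nabla\pi+\eta b'$ is positive. It is compatible with $b$ through the $b'$-shortest routes. Applying (3) and letting $\eta\to0$ gives $\mu(c+\nabla\pi)\in U(b)$. As $F(b)$ is invariant under subtraction of $\nabla\pi$, we get $\mu(c)\in U(b)$.

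Thus $U$ is locally constant on the positive orthant, and hence constant. Since $\mu(a)\in U(a)$, condition iii) follows. □

One may wish to require nonnegative generalized costs. This does not change universality if every ordered pair of distinct terminals joined by a path belongs to $W$. Indeed, the costs in iv) make all those paths positive, so merging the terminals into one node creates no negative cycle. A potential that is constant on the terminals then makes all link costs nonnegative and preserves the OD costs.

## 4. The case of two-way networks

A *two-way network* arises from a connected undirected road graph by replacing each road with two opposite links. Each link has its own travel time function. In this section $O$ and $D$ are sets of origins and destinations, possibly overlapping, and

$$W=\{(o,z)\in O\times D:o\ne z\}.\tag{4}$$

### 4.1 Blocks that can be priced

A *block* is a maximal connected subgraph of the road graph with no cut node of its own. Fix a block $B$. All paths from a node $v$ to $B$ first meet $B$ at the same node $g_B(v)$, and we say that $v$ lies *behind* that node. For $v\in B$ we have $g_B(v)=v$. The sets of nodes behind different nodes of $B$ are connected and disjoint.

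Every cycle lies within one block, and a route from $o$ to $z$ crosses $B$ from $g_B(o)$ to $g_B(z)$. Therefore

$$\mu_{oz}(c)=\sum_B\delta_c\big(g_B(o),g_B(z)\big).\tag{5}$$

Put $O_B=g_B(O)$ and $D_B=g_B(D)$. The nodes of $O_B\cup D_B$ are the *gates* of $B$, and those of $O_B\cap D_B$ are *mixed*. A block is *active* if it has at least two gates. A gate $q$ of $B$ is *buffered* if it is not a terminal, lies in exactly one other active block, and that block has exactly two gates. We call that block the *buffer* of $q$.

A block is *good* if at least one of the following holds:

(I) it has exactly two gates;

(II) $|O_B|=1$ or $|D_B|=1$;

(III) it has exactly three gates, they are not all mixed, and every mixed gate is buffered.

**Lemma 3.** *If every block is good, the network is universal.*

Proof. Given positive $a$ and $b$, we construct $c\in F(b)$ with $\mu(c)=\mu(a)$ and apply Theorem 1. Give each block the first type that it satisfies. Each block will have its own potential.

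On a type II block with $O_B=\{p\}$, use $c=\nabla\pi$ with $\pi_v=\delta_a(p,v)$. If instead $D_B=\{q\}$, use $\pi_v=-\delta_a(v,q)$. Every crossing of the block then costs its $a$-distance.

On a type III block, choose a gate $r$ that is not mixed. Suppose first that $r\in D_B\setminus O_B$. Then $O_B$ consists of the other two gates, $p$ and $q$. Use $c=\nabla\pi$ with $\pi_v=-\delta_a(v,r)$. Crossings that end at $r$ cost their $a$-distance. A crossing from $p$ to $q$ occurs only if $q$ is mixed, and it is too cheap by

$$\delta_a(p,q)+\delta_a(q,r)-\delta_a(p,r)\ge0.$$

The OD pairs making this crossing are exactly those that cross the buffer of $q$ starting from $q$. Assign the shortfall to that direction of the buffer. Treat crossings from $q$ to $p$ in the same way. The case $r\in O_B\setminus D_B$ follows by reversing all directions.

Finally, consider a type I block with gates $p,q$. Let $\ell_{pq}$ be $\delta_a(p,q)$ plus all shortfalls assigned to that direction, and define $\ell_{qp}$ likewise. Use $c=\lambda b+\nabla\pi$, where

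$$\lambda=\frac{\ell_{pq}+\ell_{qp}}{\delta_b(p,q)+\delta_b(q,p)}>0,\qquad \pi_q-\pi_p=\ell_{pq}-\lambda\delta_b(p,q).$$

The two crossings then cost $\ell_{pq}$ and $\ell_{qp}$.

On each block, $c$ is a nonnegative multiple of $b$ plus a potential difference. It therefore has no negative cycle and keeps all $b$-shortest routes shortest. Eq. (5) gives $\mu(c)=\mu(a)$. □

### 4.2 Two obstructions

A **bypass** consists of three paths $P_1,P_2,Y$ in the road graph. The paths $P_1$ and $P_2$ are node-disjoint, and $P_i$ runs from an origin $o_i$ to a destination $z_i$. The path $P_2$ may be a single node of $O\cap D$. The path $Y$ leaves $P_1$ at a node $p$, rejoins it at a later node $q$, and is otherwise disjoint from it. It meets $P_2$ in a nonempty subpath, possibly a single node.

A **ring** consists of a cycle through three distinct nodes $v_1,v_2,v_3$ and three disjoint trees. The $i$th tree meets the cycle exactly at $v_i$ and contains an origin $o_i$ and a destination $z_i$. The nodes $o_i,z_i,v_i$ need not be distinct.

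**Lemma 4.** *Suppose that the network contains a bypass or a ring, and let $0<\eta<1/20$. There is an instance with BPR functions of power 4 such that $\tilde C<\bar C$, and every PI TSS with $C(x)<\bar C$ has a deficit of at least $(1/2-2\eta)\bar C$.*

Proof. We choose $k$ *heavy* pairs with demand 1 and $k$ *light* pairs with demand $\eta$, each with a designated route. All other demands are zero. We also mark certain directed paths as *long* or *short* sections.

For a bypass, $k=2$. The light pairs are $(o_i,z_i)$, with routes $P_i$. If $o_2=z_2$, the second is an empty trip of cost zero. The short section is the part of $P_1$ from $p$ to $q$. The long sections are the part of $Y$ from $p$ to $P_2$ and the part from $P_2$ to $q$. The heavy pair $(o_1,z_2)$ follows $P_1$, the first long section, and $P_2$. The heavy pair $(o_2,z_1)$ follows $P_2$, the second long section, and $P_1$. The *detour* is $P_1$ with its short section replaced by $Y$.

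For a ring, $k=3$ and indices are taken modulo 3. Each side of the cycle is a long section from $v_i$ to $v_{i+1}$ and a short section in the opposite direction. The heavy pair $(o_i,z_{i+1})$ uses one long section, and the light pair $(o_{i+1},z_i)$ uses one short section. The *detour* of a light pair goes the other way around the cycle, over two long sections.

Call a link *open* if it lies on a designated route or a detour. Apart from these routes, the only open routes of the chosen pairs are those of heavy pairs in a ring over two short sections.

Let $\bar x$ be the flow on the designated routes. At $\bar x$, prescribe the following totals, divided equally among the links of each section.

| Section | Travel time | Marginal cost |
|---|---|---|
| long | 2 | 2.2 |
| short | 1 | 4.5 |

These links carry positive flow, and both ratios of marginal cost to time lie strictly between 1 and 5. So the values are attained by BPR functions of power 4. Give the other open links the function $\kappa(1+x^4)$, with $\kappa$ so small that their marginal costs at $\bar x$ sum to less than $\eta$. Give all remaining links the function $M+x^4$, where $M>C(\bar x)/\eta$.

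Every designated route is shortest in time, so $\bar x$ is the NTE. Moreover, $\bar C\ge2k$, and $\bar\mu_w\le1+\eta$ for light pairs.

At $\bar x$, the detours are the only routes with lower marginal cost than the designated route of their pair. Their advantage lies between $0.1-\eta$ and $0.1$. Hence $\tilde C<\bar C$. By convexity, every feasible route flow satisfies

$$C(x)\ge\bar C-0.1\,(\text{total flow on detours})\ge\bar C-0.1k\eta.\tag{6}$$

Now take a PI TSS with equilibrium flow $x$, costs $c$ and $C(x)<\bar C$. By (6), some detour is used. Each light pair also uses some open route, since otherwise $C(x)\ge\eta M>\bar C$.

We can therefore select one used route for each light pair so that all the selected routes share a node. In a bypass, the detour meets $P_2$. In a ring, the detour of $(o_{i+1},z_i)$ passes through $v_{i+2}$, as does every open route of the other two light pairs.

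The selected routes are $c$-shortest. Cut them at the common node and exchange their tails to obtain walks for the heavy pairs. As there is no negative cycle,

$$\sum_{\text{heavy}}\mu_w(c)\le\sum_{\text{light}}\mu_w(c)\le k(1+\eta).\tag{7}$$

Thus $d^T\mu(c)\le k(1+\eta)^2$. By (1), (6) and $k\le\bar C/2$, the deficit is at least

$$\bar C-0.1k\eta-k(1+\eta)^2\ge(1/2-2\eta)\bar C.\qquad\square$$

### 4.3 The characterization

We use two consequences of Menger's theorem for a 2-connected graph (Diestel, 2017). Any two node sets of size at least two are joined by two disjoint paths. Any node outside a set of size at least two is joined to that set by a *fan*, that is, two paths sharing only their first node. In both cases the paths meet the sets only at their ends.

**Lemma 5.** *If some block is not good, the network contains a bypass or a ring.*

Proof. Such a block $B$ has $|O_B|,|D_B|\ge2$ and at least three gates, so it is 2-connected. There are three cases.

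*There are at least four gates.* Choose two gates from $O_B$, preferring those outside $D_B$. At least two gates of $D_B$ remain, and we choose two of them. Join the two chosen sets by disjoint paths in $B$. Join these paths to each other by two further disjoint paths in $B$. The latter two, connected along the second path, form $Y$. Extending the first two paths behind their gates to terminals gives a bypass.

*There are three gates $p,q,r$, all mixed.* Take a cycle through $p$ and $q$. If it misses $r$, take a fan from $r$ to the cycle. If one fan path ends outside $\{p,q\}$, use it as part of the third tree. Otherwise the fan and one side of the cycle form a cycle through all three gates. Adding trees behind the gates gives a ring.

*There are three gates, and a mixed gate $q$ is not buffered.* The other two gates can be named so that $p\in O_B$ and $r\in D_B$. Take a path from $p$ to $r$ in $B-q$. A fan from $q$ to this path forms $Y$, and extending the path to terminals gives $P_1$. It remains to find a path $P_2$ behind $q$ that runs from an origin through $q$ to a destination.

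If $q$ is a terminal, this is immediate because $q$ is mixed. Otherwise $q$ lies in at least two other active blocks, or in one other block with at least three gates. Either way, two paths lead from $q$ to terminals behind $q$ and share only $q$. In the second case they come from a fan to two other gates of that block.

If one end is an origin and the other a destination, we are done. Otherwise both are, say, origins. Follow a path from a destination behind $q$ toward $q$ until it first meets one of the two paths, and continue along that one to $q$. Together with the other path, this gives $P_2$. □

An ideal TSS saves time whenever $\tilde C<\bar C$ and has no deficit, so Lemma 4 rules out universality. Lemmas 3–5 together prove the following theorem.

**Theorem 2.** *For a two-way network with the OD pairs (4), the following are equivalent:*

*i) it is universal;*

*ii) it contains no bypass and no ring;*

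*iii) every block is good.*

*If these conditions fail, then for every $\varepsilon>0$ there is an instance with BPR functions of power 4 whose NTE is inefficient, and in which every PI TSS that reduces total travel time has a deficit of at least $(1/2-\varepsilon)\bar C$.*

Condition iii) can be checked in linear time by counting origins and destinations in the tree of blocks. The instances of Lemma 4 may give some pairs zero demand. By Theorem 1, an ideal TSS also fails to exist in some instance with all demands equal to one.

**Corollary.** *Consider a two-way network with the OD pairs (4).*

*i) If $O=D$, it is universal exactly when no block has more than two gates.*

*ii) If the road graph is 2-connected, it is universal exactly when $|O|=1$, or $|D|=1$, or $O=D$ consists of two nodes.*

Proof. In i), all gates are mixed. In ii), there is one block, its gates are the terminals, and none is buffered. □

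### 4.4 A numerical example

Join three towns by a triangle of two-way roads. Each town sends demand 1 to its clockwise neighbor and demand 0.01 to its other neighbor. Clockwise links have time $1.95+0.05x^4$, and counterclockwise links have time $0.125+0.875(100x)^4$.

At the NTE everyone travels directly, at cost 2 or 1, and $\bar C=6.03$. A counterclockwise link has marginal cost 4.5, against 4.4 for two clockwise links. A small time saving, at most 0.003, is therefore available. OD-based refunds can realize it with no losers and no outside funds.

Under a PI TSS, any saving forces the three clockwise OD costs to sum to at most 3, as in (7). Travelers then bear at most 3.03 of a total cost of at least 6.027. The outside subsidy is at least 2.997.

## 5. The case of acyclic networks

Now let $G$ be acyclic and $W$ arbitrary, so that $\Theta=\mathbb R^A$. We delete links that lie on no route.

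### 5.1 The rank test

Write $\chi(P)$ for the link incidence vector of a path, and fix one route $P_w$ for each OD pair. Define

$$Z=\operatorname{span}\{\chi(P)-\chi(Q):P,Q\text{ are routes of the same pair}\},$$

$$K=\Big\{y\in\mathbb R^W:\sum_wy_w\chi(P_w)\in Z\Big\}.$$

The space $K$ does not depend on the choice of the routes $P_w$. The vectors of $L=Z^\perp$ are the link costs under which all routes of each pair cost the same. For $c\in L$ we have $y^T\mu(c)=c^T\sum_wy_w\chi(P_w)$. Consequently

$$\mu(L)=K^\perp,\qquad L\subseteq F(b)\text{ for all }b>0.\tag{8}$$

Let $\pi$ be a topological numbering of the nodes and put $h=\nabla\pi$. Then $h>0$ and every route is $h$-shortest, so $h\in L$ and $F(h)=L$.

These spaces can be computed without listing routes. On the subnetwork formed by the routes of $w$, every unit flow is a convex combination of routes, and some unit flow is positive on all links. So the differences of these routes span all signed circulations on that subnetwork. The space $Z$ is the sum of these circulation spaces, and Gaussian elimination gives $K$.

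A *segment* is a pair $(i,j)$ of distinct nodes such that $j$ is reachable from $i$ and no third node lies on every path from $i$ to $j$. List the nodes common to all routes of $w$ in topological order. Consecutive nodes of this list form segments, which we call the segments of $w$. Let $S$ be the 0–1 matrix with a row for each segment and a column for each OD pair, recording this relation. Then

$$\mu_w(c)=\sum_{(i,j)}S_{(i,j),w}\,\delta_c(i,j).\tag{9}$$

**Lemma 6.** *The functions $c\mapsto\delta_c(i,j)$, one for each segment, are linearly independent on the positive orthant.*

Proof. Suppose there is a nontrivial linear relation. A segment with only one path is a single link, and its function is a coordinate of $c$. So the relation involves a segment with at least two paths. Among these, choose $(i,j)$ with $\pi_j-\pi_i$ largest.

There are two distinct, internally disjoint paths $P,Q$ from $i$ to $j$. This is immediate if a direct link exists, and otherwise follows from Menger's theorem. Let $c^0$ be zero on $P\cup Q$ and equal to distinct powers of two on the other links. Near $c^0$,

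$$\delta_c(i,j)=\min\{c^T\chi(P),\,c^T\chi(Q)\}.$$

Suppose another segment $(i',j')$ in the relation has two $c^0$-shortest paths. They use the same links outside $P\cup Q$. Their difference is a nonzero circulation on $P\cup Q$, and thus equals $\pm(\chi(P)-\chi(Q))$. One of them contains $P$, so $\pi_{j'}-\pi_{i'}>\pi_j-\pi_i$. This contradicts the choice of $(i,j)$.

Hence all other functions in the relation are linear near $c^0$. The displayed minimum is not linear on the positive vectors near $c^0$, a contradiction. □

**Theorem 3.** *An acyclic network is universal if and only if*

$$\dim K+\operatorname{rank}S=|W|.\tag{10}$$

*This can be tested in polynomial time. If (10) holds, the linear equations*

$$c\in L,\qquad c^T\chi(P_w)=(\tilde C/\bar C)\,\bar\mu_w\quad(w\in W)$$

*have a solution, and $\rho=c-t(\tilde x)$ is ideal. If (10) fails, then for every $\beta\ge1$ some instance with unit demands and BPR functions of power $\beta$ has no ideal TSS.*

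Proof. By (9), every $\mu(c)$ lies in $(\ker S)^\perp$. With (8) this gives $\ker S\subseteq K$, so (10) says that $\ker S=K$. By (9) and Lemma 6, the vectors $\mu(a)$ with $a>0$ span $(\ker S)^\perp$. Thus (10) holds exactly when $\mu(a)\in\mu(L)$ for every $a>0$.

In that case the equations are solvable, and (8) and Lemma 1 show that $\rho$ is ideal.

Otherwise choose $a^0>0$ with $\mu(a^0)\notin\mu(L)$. Put $a=a^0+Mh$ and $b=\frac32Mh$. For large $M$ we have $a<b<2a$. Every route is $b$-shortest, and

$$\mu(a)=\mu(a^0)+M\mu(h)\notin\mu(L)=U(b).$$

Lemma 2 now applies for every $\beta\ge1$. □

### 5.2 The worst-case subsidy

Suppose that a planner observes demands $d>0$, NTE flows $\bar x$ and positive NTE link times $a$, but does not know how the times respond to flow. Consider the linear program

$$T=\min\{\bar\mu^Ty:\ y\ge0,\ y-d\in K\}.\tag{11}$$

**Theorem 4.** *On an acyclic network, consider all instances consistent with these observations. The supremum of the least outside subsidy needed by an SO and PI TSS is exactly $\bar C-T$.*

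Proof. Since $y=d$ is feasible, $T\le\bar C$. Linear programming duality and (8) give

$$T=\max\{d^T\mu(c):c\in L,\ \mu(c)\le\bar\mu\}.$$

By Lemma 1, a maximizer yields an SO and PI TSS in every consistent instance. Its deficit is $\tilde C-T\le\bar C-T$.

Conversely, apply Lemma 2 with $b$ a multiple of $h$ exceeding $a$, and with $\beta$ large. Every link lies on a $b$-shortest route, so the resulting instances match the observations. Every SO TSS has its costs in $L$. If it is also PI, its deficit is at least $\tilde C-T$, which tends to $\bar C-T$. □

Suppose that no node is both an origin and a destination, and that $Z$ contains every circulation. Then $y-d\in K$ says that $y$ and $d$ have the same total at each origin and each destination. Problem (11) becomes the balanced transportation problem of Xiao and Zhang (2014). On these networks, their problem therefore describes the worst case over travel time functions. On other networks the constraint in (11) can be stronger.

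### 5.3 Two examples

Take origins 1, 2 and destinations 3, 4, with four direct links and unit demands. Let the NTE times be 1 on links $(1,3)$ and $(2,4)$, and 2 on the other two. Here $K=\{0\}$, and the network is universal. Zero tolls are ideal, although the transportation problem has value $4<\tilde C=6$. So the transportation test stated after Theorem 2 of Xiao and Zhang (2014) is not a necessary condition.

Now add an unused hub, linked from both origins and to both destinations by links of time 2. The rank of $S$ remains 4, but $K$ is spanned by $(y_{13},y_{14},y_{23},y_{24})=(1,-1,-1,1)$. Universality is lost, and the worst-case subsidy is $6-4=2$.

The second example shows the homological nature of (10). Take a triangulated closed surface and a simple closed path $\Gamma$ along its edges. Create a node for each vertex, edge and triangle. Link each vertex to its edges, and each edge to its triangles. For each vertex $v$ of each triangle $\tau$, add a new origin $o_{v\tau}$, a link from it to $v$, and the OD pair $(o_{v\tau},\tau)$. Finally, add the OD pairs $(v,e)$ for each edge $e$ of $\Gamma$ and each end $v$ of $e$.

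Every pair has a segment of its own, so $\ker S=\{0\}$. The space $Z$ is spanned by the boundaries of the quadrilaterals $v,e,\tau,e'$, which tile the surface. A vector of $K$ must vanish on the pairs $(o_{v\tau},\tau)$, and on the others it must describe a multiple of $\Gamma$. That multiple lies in $Z$ exactly when it is a boundary.

Hence the network is universal exactly when $\Gamma$ is nonzero in the real first homology of the surface. On a torus, a loop around the handle gives a universal network and a contractible loop does not.

## 6. The complexity of the general case

**Lemma 7.** *Let $v_1,\dots,v_k$ be distinct nodes, $k\ge3$, with a link from $v_1$ to $v_k$. Let $W$ consist of $(v_1,v_k)$ and the pairs $(v_i,v_{i+1})$ for $i<k$. Then $(G,W)$ is universal exactly when no route from $v_1$ to $v_k$ visits $v_1,\dots,v_k$ in order.*

Proof. Put

$$\Delta(c)=\sum_{i<k}\delta_c(v_i,v_{i+1})-\delta_c(v_1,v_k).$$

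Suppose such a route exists. Let $b$ be 1 on its links and $|N|$ elsewhere. For $c\in F(b)$, this route and its subpaths are $c$-shortest, so $\Delta(c)=0$. The all-ones vector $a$ has $\Delta(a)\ge k-2>0$. Hence $\mu(a)\notin U(b)$.

Suppose no such route exists. For positive $b$, joining shortest routes of the consecutive pairs gives a walk that contains a cycle, so $\Delta(b)>0$. Given positive $a$ and $b$, put $\lambda=\Delta(a)/\Delta(b)$. Choose $\pi$ so that $c=\lambda b+\nabla\pi$ has the same distances as $a$ on the consecutive pairs. Since $\Delta(c)=\Delta(a)$, the distances also agree on $(v_1,v_k)$. As $c\in F(b)$, Theorem 1 applies. □

**Theorem 5.** *Deciding universality is coNP-complete. This remains true for two-way networks with arbitrary OD pairs, and for directed networks with three terminals and all six OD pairs.*

Proof. We first show membership in coNP. Suppose $\mu(a)\notin U(b)$. The positive vectors with the same shortest routes as $b$ are described by homogeneous equations and strict inequalities with coefficients $0,\pm1$. So $b$ can be chosen of polynomial bit size. Likewise, the cone $F(a)\cap\mathbb R_+^A$ has generators of polynomial size (Schrijver, 1986, Chapter 10).

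Since $\mu$ is linear on that cone, some generator $a'$ has $\mu(a')\notin U(b)$. Conversely, any such $a'\ge0$ disproves condition iii) of Theorem 1, by continuity. The certificate $(a',b)$ is checked by linear programming. Indeed, $\mu(a')\in U(b)$ exactly when there are costs $c$ and potentials $\pi^w$ such that, for each $w=(o,z)$,

$$\nabla\pi^w\le c,\qquad \pi^w_z-\pi^w_o=\mu_w(a'),$$

with equality in the first condition on all links of $b$-shortest routes of $w$.

For two-way networks, we reduce from the NP-complete problem of joining pairs $(s_i,s_i')$, $i=1,\dots,r$, of distinct nodes by node-disjoint paths in an undirected graph (Karp, 1975). We may assume that the graph is connected and $r\ge2$. For $i<r$, add a node $n_i$ adjacent to $s_i'$ and $s_{i+1}$. Add a road from $s_1$ to $s_r'$. The disjoint paths exist exactly when a simple path visits $s_1,s_1',n_1,s_2,\dots,s_r'$ in order. Lemma 7 completes the reduction.

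In directed graphs, the disjoint paths problem is NP-complete already for $r=2$ (Fortune et al., 1980). Put $o=s_1$ and $z=s_2'$, and delete the links entering $o$ or leaving $z$. We may assume that both pairs remain connected, since otherwise the answer is no. Add a node $v$ and the links $(s_1',v)$, $(v,s_2)$ and $(o,z)$. By Lemma 7, the network with pairs $(o,v),(v,z),(o,z)$ is universal exactly when the disjoint paths do not exist.

Now add the link $(z,o)$ and the three reverse OD pairs. The old pairs gain no routes. The routes of the new pairs consist of the new link, alone or joined to a route of $(o,v)$ or $(v,z)$. Condition iii) of Theorem 1 is therefore unaffected. In one direction, restrict $c$ to the old links. In the other, extend it by $c_{zo}=a_{zo}$; every new cycle then costs at least $\delta_a(o,z)+a_{zo}>0$. □

## 7. Conclusions

With fixed demand and identical travelers, link tolls and subsidies can always reconcile efficiency, Pareto improvement and a balanced budget exactly when any pattern of shortest routes can be combined with any attainable table of no-toll OD costs. We have made this condition explicit for two-way networks in which every origin is paired with every destination, and for all acyclic networks. In general it is coNP-complete to decide.

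The condition is restrictive. A 2-connected two-way network fails it as soon as two origins are both paired with two other nodes as destinations. On such networks the success of a TSS depends on the particular demands and travel times, and has to be checked for each instance.

Three questions remain.

1. *Few OD pairs.* The reduction for two-way networks uses many pairs. Is there a polynomial test when their number is fixed?

2. *The exact subsidy on two-way networks.* Theorem 2 shows that the worst-case subsidy is either zero or at least half of the no-toll travel cost. An exact formula like Theorem 4 is not known to us.

3. *Typical instances.* Our negative results concern the worst case. How often calibrated urban networks admit an ideal scheme is an empirical question.
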